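# On Stable Identifiability of Graft Networks Among All Phylogenetic Networks under the Jukes–Cantor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theorems for phylogenetic networks usually compare two networks from the same class, so they do not exclude a more complicated history. We remove all assumptions on the second network, under the Jukes–Cantor displayed tree model. The first network is a *graft network*, built by attaching one leaf at a time to one or two distinct non-reticulation edges. Graft networks have unbounded level, and include all binary triangle-free level-1 networks and all binary normal networks with an outgroup.

Our first result is that, for positive finite branch lengths and non-trivial mixing parameters, the model of an arbitrary binary network is either disjoint from the model of a graft network or equal to it. A combinatorial condition decides which. Our second result is a Hölder stability estimate at each such parameter point of a graft network, with constants independent of the size and level of the competing network. Consequently, for data from a graft network, maximum likelihood over all networks needs no bound or penalty on reticulations: after trees of vanishing weight are discarded, it recovers the displayed trees consistently.

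## 1. Introduction

Phylogenetic networks describe evolutionary histories in which lineages merge as well as split. A Markov model of substitution turns a network into a probability distribution on the nucleotide patterns at its leaves. Any inference from aligned sequences depends on how much of the network this *leaf-pattern distribution* determines.

Most answers concern a fixed class of networks. Generic identifiability is known for level-1 networks, up to triangles, under group-based models [9, 10], and in a weak form under other equivariant models [3]. Under the Jukes–Cantor (JC) model it is known for triangle-free strongly tree-child level-2 networks [8]. Certain galled tree-child networks of any level are identifiable from gene tree data [1]. Brits, Holtgrefe, van Iersel and Martin [2] proved that level-1 networks, up to redirecting triangles, are *fully* identifiable under the JC and Kimura models, meaning at every admissible parameter value.

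Less is known at every parameter value when the competing network is arbitrary. Under JC, the displayed quartets are determined [8]. Moreover, the *trinet inequality* of [2] shows that only a tree with added 2-blobs can imitate a tree. This raises two questions. Can a reticulate network also be told apart from all other networks? If so, can a sequence of ever more complicated networks still imitate it in the limit? The second question matters for likelihood methods, which can keep adding reticulations to improve the fit. Compactness does not answer it, because there are infinitely many networks on a fixed set of taxa.

We answer both questions under JC for *graft networks* (Definition 2.1), with positive finite branch lengths and non-trivial mixing parameters.

- A network with such parameters shares a distribution with a graft network $N$ if and only if it is an *inflation* of $N$, and then the two models are equal (Theorem 5.5). In particular, $N$ is the unique semi-directed network with the fewest reticulations that explains any of its distributions.
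- If any network reproduces a given distribution of $N$ to within $\varepsilon$, then it reproduces the weighted displayed trees of $N$, and the joint distribution of states at its non-reticulation vertices, to within $K\varepsilon^\kappa$. The constants do not depend on the competitor (Theorem 5.4). This gives consistency of unpenalized maximum likelihood for these objects (Corollary 5.7).

In Section 3 we prove a stable form of the trinet inequality. In Section 4 we show that the attachment of one further taxon to a graft network is determined by the distribution. In Section 5 we combine these results to locate the vertices of $N$ inside the competitor, one leaf at a time. Section 6 discusses the limits of the results.

Several ideas are borrowed. The description of JC by random partitions is standard (see [4]), and tracing lineages backwards is the duality used for the voter model [11]. The invisibility of inflations is an instance of phenomena studied in [12, 13]. The positivity argument in Section 4 follows the use of non-negative certificates for recovering atomic measures [7], and the statistical question parallels that for overfitted mixtures [5].

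## 2. Preliminaries

### 2.1. Phylogenetic Networks

A *network* is a binary rooted phylogenetic network on a set of taxa $\mathcal X$, as in [2, Definition 2.1]. Its *semi-directed network* is obtained by forgetting the root and the directions of the non-reticulation edges.

**Definition 2.1.** A *graft network* is a semi-directed network obtained from a single edge joining two leaves by repeating the following operations.

- **(G1)** Subdivide a non-reticulation edge by a vertex $z_1$, and join a new leaf $x$ to $z_1$.
- **(G2)** Subdivide two distinct non-reticulation edges by vertices $z_1,z_2$. Add a reticulation with parents $z_1,z_2$, and join a new leaf $x$ to it.

The networks in such a sequence are its *stages*. We root them on the pendant edge of one of the first two leaves.

Deleting the reticulation edges of a graft network leaves a family of trees, its *tree components*, which we order by their creation. The first contains the root. Every other one has a single reticulation, at its top. All other vertices of degree one in a tree component are leaves.

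**Example 2.2.** Suppose that deleting the reticulation edges of a semi-directed network gives a forest in which the leaves and reticulations have degree one, and all other vertices have degree at least two. Suppose also that no reticulation has both parents on one *branch*, meaning a maximal path of this forest whose interior vertices have degree two. Adding the components from the top down, one leaf at a time, shows that the network is a graft network.

This covers triangle-free level-1 networks, where the two parents are separated by a vertex of degree three. It also covers normal networks [14] in which some leaf is a child of the root. There the branches are directed paths, while the two parents of a reticulation are incomparable. In particular, graft networks have unbounded level.

The *skeleton* $W$ of a graft network is its set of non-reticulation vertices. A *cell* is a set $C=\{u\}\cup P\subseteq W$ of one of two kinds:

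- the two ends of an edge not incident with a reticulation, either of which may be called $u$;
- the child $u$ of a reticulation, together with the set $P$ of the two parents of that reticulation.

We call $u$ the *child* of the cell and the elements of $P$ its *parents*. The following facts are immediate by induction. Each leaf lies in one cell and each other vertex of $W$ lies in three. Two cells share at most one vertex. Choosing a pair $\{u,p\}$ with $p\in P$ from every cell gives a tree on $W$.

**Definition 2.3.** A network $N'$ is an *inflation* of a graft network $N$ if $W$ can be identified with a set of non-reticulation vertices of $N'$, respecting leaf labels, and the edges of $N'$ can be partitioned into connected pieces $N'_C$, one for each cell, such that:

1. the vertices of $W$ in $N'_C$ are those of $C$, and no vertex outside $W$ lies in two pieces;
2. within $N'_C$, the child has a common ancestor with each parent, and two distinct parents have no common ancestor.

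Here a vertex counts as its own ancestor. For example, inserting a 2-blob into an edge gives an inflation.

### 2.2. Markov Models of Evolution

Under JC, an edge $e$ of length $\ell_e$ copies the parental state with probability $a_e=e^{-4\ell_e/3}$, and otherwise draws a uniform nucleotide. The root state is uniform. Each reticulation independently selects an incoming edge according to its mixing parameter. We write $\psi_N(\theta)$ for the leaf-pattern distribution at parameters $\theta$. As in [2], $\Theta_0$ is the set where all $a_e$ and all mixing parameters lie in $(0,1)$, and $\mathcal M_N=\psi_N(\Theta_0)$.

A *lineage system* is a finite totally ordered set in which each vertex independently chooses a later vertex as its parent, or chooses no parent. The choices form a random forest. The *lineage* of a vertex is the path that starts there and follows parents. Write $u\sim v$ if $u$ and $v$ lie in one component of the forest, and put
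$$q(u,v)=\Pr(u\sim v),\qquad q(u,v,w)=\Pr(u\sim v\sim w),\qquad d(u,v)=1-q(u,v).$$
The function $d$ satisfies the triangle inequality. The *position* $\rho(\tau)$ of a lineage $\rho$ at time $\tau$ is its first vertex $\ge\tau$. If there is none, the position is $\dagger$, and $q$ vanishes whenever an argument is $\dagger$. We use three elementary facts.

- **(L1)** Lineages in the forest can be generated from independent lineages, in any order, by following each until it meets one already generated. Thus $q(u,v)$ is the probability that independent lineages from $u$ and $v$ meet.
- **(L2)** If $u$ is strictly earlier than the other arguments, then $q(u,v)$ and $q(u,v,w)$ are the averages of their values at the parent of $u$.
- **(L3)** Given the lineage of $u$ up to a stopping time at which it is at $U$, the probability of $u\sim v$ is at least $q(U,v)$. In particular, the probability that it visits a set $B$ while $u\not\sim v$ is at most $\max_{b\in B}d(b,v)$.

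We may add a *virtual* vertex, earlier than all others, with any parent distribution. This does not affect the existing vertices.

A network defines a lineage system. Each vertex uses an incoming edge $e$ with probability $a_e$, multiplied by the mixing parameter if $e$ is a reticulation edge. *Colouring* the components of the forest with independent uniform nucleotides gives the JC states at all vertices.

For an unrooted tree $T$ on $\mathcal X$, its *weight* $\omega_{N,\theta}(T)$ is the probability that all leaves lie in one component and span a subdivision of $T$. Equivalently, it is the sum, over the choices of reticulation edges that display $T$, of the probability of the choice times $e^{-4\ell/3}$, where $\ell$ is the length of the displayed tree. On $\Theta_0$, the trees of positive weight are exactly the displayed trees.

In a graft network, the partition of $W$ into components is the join of independent partitions of the cells. In the cell $C=\{u\}\cup P$, the child is joined to at most one parent, and it is joined to $p$ with some probability $w_p$. We call this distribution $\lambda_C$. As $\theta$ ranges over $\Theta_0$, the *cell weights* take all values with $w_p>0$ and $\sum_{p\in P}w_p<1$.

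A grafting step splits a cell $C_i=\{u\}\cup P$ into a cell $\{u,z_i\}$ of weight $t$ and a cell $\{z_i\}\cup P$ of weights $h_p$. It also adds a cell with child $x$, whose weights we call $\alpha_i$. Marginalizing over $x$ gives the previous stage, with $w_p=th_p$. Hence $\theta$ determines cell weights for every stage.

### 2.3. Error Terms

Fix a graft network $N$ and $\theta\in\Theta_0$. Let $N'$ be any network, with parameters $\theta'$ in $[0,1]$. Let $\varepsilon>0$ satisfy
$$\|\psi_{N'}(\theta')-\psi_N(\theta)\|\le\varepsilon$$
in total variation.

A quantity is *small* if its absolute value is at most $K\varepsilon^\kappa$, where $K$ depends only on $(N,\theta)$ and $\kappa>0$ depends only on $|\mathcal X|$. The symbols $\approx$ and $\lesssim$ denote equality and inequality up to a small error. An event is *unlikely* if its probability is small, and its complement is then *likely*. Fixed positive powers of small quantities are small. We may assume that $\varepsilon$ is below any threshold depending only on $(N,\theta)$, since otherwise our estimates hold after increasing $K$.

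## 3. Stability of the Trinet Inequality

We first extend the non-strict form of [2, Lemma 5.5] to lineage systems, by the same induction.

**Lemma 3.1.** *In every lineage system, $q(u,v,w)^2\le q(u,v)\,q(u,w)\,q(v,w)$.*

*Proof.* Equality holds if two arguments coincide. Otherwise let $u$ be the earliest. By (L2), the three terms containing $u$ are averages over its parent. The result follows by downward induction and the Cauchy–Schwarz inequality. ∎

Near equality does not force a cut vertex, because a large blob with very short edges behaves almost like a single vertex. The next lemma gives a substitute: a set of small diameter that two of the three lineages must reach before they meet anything.

**Lemma 3.2.** *Let $t_1,t_2,t_3\in(0,1)$ be constants. Suppose that vertices $1,2,3$ of a lineage system satisfy $q(i,j)\approx t_it_j$ for $i\ne j$, and $q(1,2,3)\approx t_1t_2t_3$. Then there are two of these vertices, called* arriving*, a set $B$, and a virtual vertex $z$ with the following properties.*

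- (a) *We have $d(v,z)\approx0$ for all $v\in B$, and $q(i,z)\approx t_i$ for all $i$. The lineage of an arriving vertex $i$ visits $B$ with probability $\approx t_i$.*
- (b) *Take independent lineages from $1,2,3,z$. For an arriving vertex, it is likely that the part of its lineage before the first visit to $B$ (all of it, if there is no visit) meets none of the other three lineages.*
- (c) *For either prescribed arriving vertex $i$, we can choose $z$ and $B$ so that the parent of $z$ is distributed as the position of the lineage of $i$ at a stopping time, conditioned on that time being finite. This event has probability $\approx t_i$, and the position always lies in $B$.*

We also need to know that the forest path between two nearby vertices stays near them.

**Lemma 3.3.** *If $d(v,v')\approx0$, then it is likely that independent lineages from $v$ and $v'$ meet, and that all their vertices up to the first meeting are within a small distance of $v$.*

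Both lemmas are proved in the appendix.

## 4. Attaching a Taxon

### 4.1. Linear Independence

Colouring extends to a linear map on formal combinations of partitions.

**Lemma 4.1.** *Colouring is injective on at most four taxa. On five taxa its kernel is spanned by*
$$\Omega=\sum_\pi\Big(\prod_{A\in\pi}\mu_{|A|}\Big)\pi,\qquad(\mu_1,\dots,\mu_5)=(4,-4,8,-24,96).$$

*Proof.* The colouring of $\pi$ is $4^{-|\pi|}$ times the indicator that the pattern is constant on the blocks of $\pi$. Möbius inversion converts these functions into the indicators that the pattern induces exactly a given partition. The latter have disjoint supports, and vanish only for partitions with more than four blocks. Inversion at the discrete partition of five taxa gives $\mu_k=4(-1)^{k-1}(k-1)!$. ∎

Suppose that a taxon is joined to a vertex with probability $t>0$, independently of everything else, and is otherwise a singleton. Passing from the vertex to the taxon applies the operator
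$$t\cdot\mathrm{id}+(1-t)\cdot\mathrm{detach},\tag{1}$$
where $\mathrm{detach}$ makes the taxon a singleton. Since $\mathrm{detach}$ is idempotent, (1) is invertible. It preserves the kernel of colouring, and it keeps singletons as singletons.

Fix a stage, and let $s$ be an additional taxon. For a cell $C$, let $L_C$ be the vector space whose basis consists of the partitions of $C\cup\{s\}$ in which $s$ is not a singleton and no two parents share a block. Its dimension is $3$ if $|C|=2$, and $7$ if $|C|=3$. A distribution on partitions of $C\cup\{s\}$ gives an element of $L_C$ by dropping the other terms.

For $v\in C$, obtain $V_{C,v}\in L_C$ by sampling from $\lambda_C$ and putting $s$ in the block of $v$. The partition whose only non-singleton block is $\{s,v\}$ has a positive coefficient in $V_{C,v}$, and coefficient zero in every other $V_{C,v'}$. So these vectors are independent.

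Define a linear map $\Lambda$ on $\bigoplus_C L_C$ as follows. Join a basis partition of $L_C$ with independent samples from the other cells, restrict to the leaves and $s$, and colour. From the resulting distribution, subtract the one obtained by redrawing the state of $s$ uniformly. Outcomes in which $s$ is a singleton then contribute zero.

**Proposition 4.2.** *For every stage and all admissible cell weights, the kernel of $\Lambda$ consists of the vectors $\sum_{C,v}c_{C,v}V_{C,v}$ with $\sum_{C\ni v}c_{C,v}=0$ for every $v\in W$.*

*Proof.* These vectors lie in the kernel, because $\Lambda(V_{C,v})$ does not depend on $C$. They contribute two dimensions for each non-leaf vertex of $W$. At the first stage, $\Lambda$ is injective by Lemma 4.1. By induction it suffices to show that the rank grows by at least $3+3-2=4$ under (G1), and by at least $3+3+7-4=9$ under (G2).

The marginal over $x$ of the new image contains the old image. This is clear for cells that are not split, and for a split cell it follows from the invertibility of (1). So we need four, or nine, independent vectors in the new image whose marginal over $x$ is zero. We describe them modulo partitions in which $x$ or $s$ is a singleton.

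The cell of $x$ supplies a vector $I$, in which $\{x,s\}$ is a separate block. It also supplies vectors $J_{ij}$, in which $x$ is joined to $z_i$ and $s$ to $z_j$. The marginal of $J_{ij}$ becomes zero after subtracting the same term with $x$ a singleton.

Next, cut $z_i$ into two *ends* $e,e'$, one in each half of the split cell. Put
$$D_e=(xse\mid e')-(se\mid xe'),$$
where the notation records the ends to which $x$ and $s$ are joined. To see that $D_e$ is in the image, consider two modifications:

- in the cell of $e'$, detach $z_i$ from its block and form the block $\{z_i,s\}$;
- in the cell of $e$, put $s$ in the place of $z_i$ and make $z_i$ a singleton.

Their images differ only when $x$ chooses $z_i$, and the difference is $\alpha_iD_e$. Its marginal over $x$ is zero. We now have four or nine vectors, and we show that they are independent.

For a point on an edge of a tree component, choose an *end leaf* on each side. This is a leaf of the first tree component if that side contains the reticulation, and otherwise a leaf of the component on that side. Every forest path between the two end leaves passes through the point.

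**Operation (G1).** Let $b,c$ be the end leaves of $z_1$, and restrict to $b,c,x,s$. The partitions $xs|bc$, $xsbc$, $sb|xc$ and $sc|xb$ each occur in exactly one of the four vectors, a different one in each case. Lemma 4.1 gives independence.

**Operation (G2).** Suppose that
$$\iota I+\sum_{i,j}\beta_{ij}J_{ij}+\sum_e\gamma_eD_e$$
has image zero. We first arrange three taxa $a,b,c$ with the following property:

$(*)$ Every forest path from $b$ to $c$ passes through $z_2$, and every forest path from $a$ to $b$, $c$ or $z_2$ passes through $z_1$.

If $z_1,z_2$ lie in different tree components, let $z_1$ be in the later one. Take for $a$ a leaf of that component below $z_1$, and for $b,c$ the end leaves of $z_2$.

If they lie in the same component, let $a,b$ be the end leaves on the sides of $z_1,z_2$ that face away from each other. Let $R$ be the subnetwork formed by this component and all earlier ones. Removing $z_1,z_2$ divides $R$ into two outer parts and an inner part. Since $z_1,z_2$ subdivide distinct edges, the path between them contains another vertex. Following its third edge, we find a leaf $c$ whose lineage has its first vertex of $R$ in the inner part with positive probability.

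Restrict the relation to $a,b,x,s$. By Lemma 4.1 and (1), the combination already vanishes as a combination of partitions of $x$, $s$ and the two outer ends. Hence outcomes in which the lineage of $c$ enters an outer part first, or never enters $R$, contribute nothing. We may therefore condition on its entering the inner part first, which is independent of the forest on $R$. Then $(*)$ holds.

By (1), we may identify $a$ with the end of $z_1$ on its side. Call the other end $o$. Let $\gamma_b,\gamma_c$ be the coefficients for the ends of $z_2$ on the sides of $b,c$. On the five taxa $a,b,c,x,s$, the combination is a multiple of $\Omega$, so it is symmetric in $x$ and $s$.

Comparing the coefficients of $xb|sc|a$ and $sb|xc|a$ gives $\gamma_b=\gamma_c$. Comparing $xab|sc$ with $sab|xc$, and $xac|sb$ with $sac|xb$, gives
$$(\beta_{12}-\beta_{21})\Pr(z_1b\mid z_2c)=(\beta_{12}-\beta_{21})\Pr(z_1c\mid z_2b)=0.$$
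One of these probabilities is positive. Indeed, without $x$ the vertex $z_2$ has degree two, so the path from $z_1$ meets the path from $b$ to $c$ at a different vertex. We can then cut the edge at $z_2$ on that side. Hence $\beta_{12}=\beta_{21}=:\beta$.

Now consider partitions in which $b$ and $c$ share a block. The vectors that cut $z_2$ do not contribute to them. Let $m=\Pr(z_1\sim b\mid b\sim c)$, which lies in $(0,1)$. Lemma 4.1 gives, for some scalar $\nu$,
$$\begin{array}{ll}
xs|abc: & \iota m=-\nu,\\
xs|a|bc: & (\iota+\gamma_o)(1-m)=2\nu,\\
xa|sbc: & \beta(1-m)-\gamma_om=-\nu,\\
sa|xbc: & \beta(1-m)-\gamma_am=-\nu,\\
xsa|bc: & \beta_{11}(1-m)+\gamma_a=-\nu,\\
xsbc|a: & \beta_{22}(1-m)+\gamma_om=-3\nu,\\
xsabc: & (\beta_{11}+\beta_{22}+2\beta)m=3\nu.
\end{array}$$
Put $r=(1-m)/m>0$. The first four equations give $\gamma_a=\gamma_o$ and $\gamma_o(1-m)=(2+r)\nu$. Adding the third to sixth equations and using the last gives
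$$3r\nu+(2+r)\nu=-6\nu.$$
Thus $\nu=0$, and every unknown in the seven equations is zero. Finally, the coefficient of $xb|sc|a$ gives $\gamma_b=\gamma_c=0$. ∎

### 4.2. Positivity

Suppose that the next stage splits the cell $C_1$, or the cells $C_1,C_2$. Define $\xi^*_{C_i}$ by sampling the two halves of $C_i$, renaming $z_i$ as $s$, and multiplying the resulting distribution by $\alpha_i$. Put $\xi^*_C=0$ for all other cells. With $s=x$, the vector $\Lambda(\xi^*)$ is the leaf-pattern distribution of the next stage, after the subtraction in the definition of $\Lambda$.

**Corollary 4.3.** *For each cell $C$, let $\xi_C\in L_C$ come from the partition of $C\cup\{s\}$ in some lineage system in which the partition of $C$ has distribution $\approx\lambda_C$. If $\Lambda(\xi)\approx\Lambda(\xi^*)$, then $\xi\approx\xi^*$.*

*Proof.* The map $\Lambda$ depends only on $(N,\theta)$. So Proposition 4.2 gives numbers $c_{C,v}$ with
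$$\xi_C\approx\xi_C^*+\sum_{v\in C}c_{C,v}V_{C,v},\qquad\sum_{C\ni v}c_{C,v}=0.$$
If $C$ is not split, the non-negativity of $\xi_C$ gives $c_{C,v}\gtrsim0$. Hence $c_v:=\sum_i c_{C_i,v}\lesssim0$ for every $v$.

For a split cell $C_i=\{u\}\cup P$, fix $p\in P$, put $h=h_p$, and consider the linear form
$$f_i=h\Pr(s\sim u)+t\Pr(s\sim p)-2\Pr(s\sim u\sim p).$$
Since $q(u,p)\approx th$, Lemma 3.1 and the AM–GM inequality give $f_i(\xi_{C_i})\gtrsim0$. On the other hand, $f_i(\xi^*_{C_i})=0$, and
$$f_i(V_{C_i,u})=h(1-t)^2,\qquad f_i(V_{C_i,p})=t(1-h)^2,\qquad f_i(V_{C_i,p'})=hw_{p'}$$
for a second parent $p'$. These values are all positive, and
$$\sum_{v\in C_i}c_{C_i,v}\,f_i(V_{C_i,v})\gtrsim0.\tag{2}$$

Two split cells share at most one vertex, so we can scale the $f_i$ to agree there. Summing (2) over $i$ and using $c_v\lesssim0$ gives $c_v\approx0$ for all $v$. Therefore all $c_{C,v}$ are small, except possibly the two at a shared vertex of $C_1$ and $C_2$. By (2), both of these are $\gtrsim0$. Their sum is small, so they are small too. ∎

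## 5. Identifiability Among All Networks

### 5.1. Copies

Let $G$ be the lineage system of $(N',\theta')$, enlarged by virtual vertices when needed. We call the vertices of $N'$ *real*.

**Definition 5.1.** A *copy* of a stage consists of the following data for each vertex $y$ of its skeleton $W$.

- A vertex $\varphi(y)$ of $G$, and a set $B_y$ of real vertices at small distance from it. For a leaf, $\varphi(y)=y$ and $B_y=\{y\}$. Otherwise $\varphi(y)$ is virtual, and its parent always lies in $B_y$.
- A cell containing $y$, called its *owner*.
- A stopping rule for the lineage of $\varphi(y)$. The rule may only stop in a set $B_{y'}$, for a specified $y'$ that belongs to the owner of $y$ but is not owned by it. We then say that $y$ *exits at* $y'$.

The *trace* of $y$ is the part of this lineage strictly before the stop, or all of it if it never stops. The trace of a cell is the union of the traces of the vertices it owns. The *local partition* of a cell is generated by joining each owned vertex to its exit, and joining two owned vertices when their traces meet. We require:

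- **(C1)** The local partition of each cell $C$ has distribution $\approx\lambda_C$.
- **(C2)** For two vertices with different owners, independently sampled traces are unlikely to meet.

A copy is *standard* if each lineage stops at its first visit to a set in which it is allowed to stop.

Ownership records the direction in which $N'$ is rooted, which need not agree with the rooting of $N$.

**Lemma 5.2.** *Every copy has the following properties.*

- (a) *The joint distribution of the local partitions is $\approx\prod_C\lambda_C$. It is likely that the traces of different cells are disjoint, and that $\sim$ induces on $\varphi(W)$ the join of the local partitions.*
- (b) *Let $r$ be small. It is likely that, whenever the trace or stopping vertex of $y$ comes within distance $r$ of $\varphi(y')$, the vertices $y,y'$ lie in one block of the local partition of the owner of $y$.*
- (c) *The sets $B_y$ are disjoint, and the standard stopping rules also define a copy.*

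*Proof.* (a) Compute the trace of each cell $C$ in its own independent forest $F_C$. Build a single forest by exposing the traces one cell at a time, reading the choice at each new vertex from $F_C$, and then sampling the unexposed vertices. This forest has the correct distribution. By (C2), its traces are likely to be disjoint and equal to the independent ones. This proves the assertions about the joint distribution and disjointness.

By (L3), it is likely that every local join is a join in $G$. For the converse, (C1) makes it likely that each cell has at most one joined pair, consisting of its child and a parent. These pairs form a forest on $W$. Follow successive exits from any vertex. Consecutive exits lie in different cells, so this walk never backtracks. It therefore ends at a vertex whose trace is its whole lineage. Two such vertices are joined in $G$ only if their traces meet, and then they are locally joined.

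(b) Let $C$ own $y$. Failure of (b) for $y,y'$ is an event determined by $F_C$. Independently of it, all other local partitions are discrete with probability bounded below. On the intersection of the two events, (a) gives $\varphi(y)\not\sim\varphi(y')$ and (L3) gives $\varphi(y)\sim\varphi(y')$, apart from unlikely exceptions. So failure is unlikely.

(c) By (a), the distances between the vertices $\varphi(y)$ are bounded below, so the sets $B_y$ are disjoint. The standard rules only shorten traces, so (C2) persists. By (b), a lineage that now stops in $B_{y'}$ was already locally joined to $y'$, apart from an unlikely event. Since each cell is likely to have at most one joined pair, its local partition is likely to be unchanged. ∎

For a standard copy and a cell $C$, define a lineage system $G_C$ as follows. For every $y\in C$ not owned by $C$, *collapse* $B_y$ to one parentless vertex, place it at the end of the order, and call it $y$. Identify each owned vertex $y$ with $\varphi(y)$. The local partition of $C$ is then its partition into components in $G_C$.

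### 5.2. Constructing a Copy

**Proposition 5.3.** *Every stage of $N$ has a copy.*

*Proof.* At the first stage, the single cell owns both leaves, and neither lineage is stopped. Condition (C1) holds because $q$ for two leaves is an affine function of the probability that their states agree.

Now take a standard copy of some stage, and let the next stage add the leaf $x$.

**Step 1: assigning the lineage of $x$ to a cell.** Let $\delta>0$ be a small bound for the probabilities in (C2), and put $\eta=\sqrt\delta$. For a set $A$ of vertices, let $H_C(A)$ be the probability that the trace of $C$ meets $A$.

Follow the lineage $\sigma$ of $x$ to the first vertex $X$ at which, for some cell $C$, one of the following holds:

- $X$ belongs to a set that is collapsed in $G_C$;
- the part of $\sigma$ up to and including $X$ has $H_C\ge\eta$.

*Label* $\sigma$ by such a cell, preferring the first alternative. The *prefix* is the part of $\sigma$ before $X$, or all of $\sigma$ if there is no such vertex. By construction,
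$$H_C(\text{prefix})<\eta\quad\text{for every }C.\tag{3}$$

Let $x_C$ be a virtual vertex whose parent is distributed as $X$ on the event that the label is $C$, and which has no parent otherwise. Its *trace* is its lineage in $G_C$, without any collapsed vertex. For every set $A$ of real vertices,
$$\eta\,\Pr(\text{the trace of }x_C\text{ meets }A)\le H_C(A).\tag{4}$$
To see this, generate $\sigma$ first, as in (L1). If it receives the label $C$ by the second alternative, then with probability at least $\eta$ the trace of $C$ joins it at or before $X$. That trace then follows $\sigma$ until a collapsed vertex is reached. The first alternative contributes nothing to the left side of (4).

By (4) and (C2), the trace of $x_C$ is unlikely to meet an independent trace of any other cell.

**Step 2: the local distributions.** Let $\xi_C\in L_C$ come from the partition of $C\cup\{x_C\}$ in $G_C$. Repeat the coupling of Lemma 5.2(a), exposing the prefix first, and letting $\sigma$ continue in $F_C$ when its label is $C$. By (3) and (4), it is likely that $x$ is joined to $\varphi(W)$ exactly as prescribed by $G_C$. If there is no label, it is likely to be a singleton.

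Hence $\Lambda(\xi)$ is, up to a small error, the vector obtained from the leaf-pattern distribution of $N'$ on the leaves of the next stage. So $\Lambda(\xi)\approx\Lambda(\xi^*)$, and Corollary 4.3 gives $\xi\approx\xi^*$. In particular, if $C$ is not split, the lineage of $x_C$ in $G_C$ is unlikely to meet the trace of $C$ or to reach a collapsed vertex.

**Step 3: locating the new vertices.** Let $C=C_i=\{u\}\cup P$ be a split cell, and work in $G_C$. Add a virtual vertex $\bar p$ whose parent is uniform on $P$, and let $\bar h$ be the mean of the weights $h_p$. Since $\xi_C\approx\xi_C^*$, Lemma 3.2 applies to $u,x_C,\bar p$, with constants $t,\alpha_i,\bar h$. It gives $B$ and $z$. In part (c) we prescribe an arriving vertex other than $x_C$.

The three vertices $u,x_C,\bar p$ correspond to the three new cells at $z_i$, namely $\{u,z_i\}$, the cell of $x$, and $\{z_i\}\cup P$. Call the cell of the non-arriving vertex the *upper* cell.

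Every $v\in B$ satisfies $q(u,v)\approx t$. Thus $B$ contains neither $x_C$, nor $\bar p$, nor any vertex of $C$.

All collapsed vertices belong to the upper cell. Otherwise, with probability bounded below, the lineages of $u$ and $\bar p$ would meet at a collapsed vertex before an arriving one had visited $B$. This would contradict Lemma 3.2(b). For the same reason, an arriving lineage is unlikely to reach a collapsed vertex before $B$, since the non-arriving lineage contains that vertex with probability at least $1/2$.

Put $\varphi(z_i)=z$, and let $B_{z_i}$ be the set of real vertices in $B$. The parent of $z$ lies in this set. By (L3), a join in $G_C$ is likely to be a join in $G$, so these vertices are also close to $z$ in $G$. By Lemma 3.2(c), for every set $A$ of real vertices,
$$\Pr(\text{the lineage of }z\text{ in }G_C\text{ meets }A)=O\big(H_C(A)\big).\tag{5}$$

**Step 4: the new copy.** Let the upper cell own $z_i$. A vertex previously owned by $C_i$ is now owned by the half that contains it, and $x$ is owned by its own cell. The stopping rules are as follows.

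- If $u$ or $\bar p$ is arriving, the lineage of $u$, or of each $p\in P$ respectively, stops on first visiting $B_{z_i}$.
- The lineage of $z$, and those of the remaining vertices previously owned by $C_i$, stop on first visiting a set collapsed in $G_{C_i}$. If the upper cell is the cell of $x$, there are no such sets.
- If $\sigma$ has label $C_i$ and $x_{C_i}$ is arriving, then $\sigma$ stops at its first visit to $B_{z_i}$ from $X$ onwards. Otherwise $\sigma$ never stops.

All other data are unchanged. By Steps 2 and 3, each new trace is likely to be contained in an old trace, in the lineage of a vertex $z$ in $G_{C_i}$, or in the prefix followed by the trace of some $x_C$.

We check (C2). Meetings with the prefix are unlikely by (3) and (5). Meetings between traces from different old cells are unlikely by the old (C2), (4) and (5). Within a cell that is not split, we use Step 2. Within a split cell, one of any two traces with different new owners belongs to an arriving vertex, so Lemma 3.2(b) applies.

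It remains to check (C1). For $\{u,z_i\}$ it follows from Lemma 3.2(a). The same statement shows that $x$ has label $C_i$ and is joined to $z_i$ with probability $\approx\alpha_i$. Any other direct join in the cell of $x$ would be one of the meetings just excluded.

Finally, let $h'_p$ be the probability that $p\in P$ is locally joined to $z_i$. Local joins are likely to be joins in $G_{C_i}$, so two parents are unlikely to be joined. Lemma 3.2(a) gives $\sum_p h'_p\approx\sum_p h_p$. By (C2), the local partitions of the two halves of $C_i$ are independent up to a small error. Hence $th'_p\lesssim q(u,p)\approx th_p$, with $q$ computed in $G_{C_i}$. It follows that $h'_p\approx h_p$ for each $p$.

Lemma 5.2(c) makes the new copy standard, which completes the induction. ∎

### 5.3. Stability and Full Identifiability

**Theorem 5.4.** *Let $N$ be a graft network on $\mathcal X$ with JC parameters $\theta\in\Theta_0$. There are $K=K(N,\theta)$ and $\kappa=\kappa(|\mathcal X|)>0$ with the following property. Let $N'$ be any network on $\mathcal X$, with any JC parameters $\theta'$ in $[0,1]$, and suppose that $\|\psi_{N'}(\theta')-\psi_N(\theta)\|\le\varepsilon$.*

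- (a) *There are vertices $v_y$ of $N'$, for $y\in W$, with $v_y=y$ for each leaf, whose joint state distribution is within $K\varepsilon^\kappa$ of the joint state distribution on $W$ in $N$.*
- (b) *For every unrooted tree $T$ on $\mathcal X$, we have $|\omega_{N',\theta'}(T)-\omega_{N,\theta}(T)|\le K\varepsilon^\kappa$.*

*Proof.* It suffices to treat $\varepsilon>0$. Take a copy of $N$, and choose any $v_y\in B_y$. Lemma 5.2(a) and colouring give (a).

For (b), let $\Phi$ be the forest on $W$ formed by the locally joined pairs. Up to a small error, it has the same distribution as in $N$. Consider an edge $\{y,y'\}$ of $\Phi$, and the forest path in $G$ from $\varphi(y)$ to $\varphi(y')$. If the two vertices are joined because their traces meet, the path lies in those traces. If $y$ exits at $y'$, apply Lemma 3.3 to the stopping vertex and $\varphi(y')$. Apart from an unlikely event, the path then lies in the union of the trace of $y$ and a ball of small radius about $\varphi(y')$.

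These balls are pairwise disjoint. By Lemma 5.2(a) and (b), it is therefore likely that vertex-disjoint edges of $\Phi$ give vertex-disjoint paths in $G$.

Suppose that this holds and that all leaves lie in one component. Since $\Phi$ has maximum degree three, any four leaves split into two pairs joined by disjoint paths of $\Phi$. The same pairs are joined by disjoint paths in $G$. The two trees spanned by the leaves thus have the same quartets, and hence the same topology. This proves (b). ∎

**Theorem 5.5.** *Let $N$ be a graft network and $N'$ any network on the same taxa. Under JC, with both parameter sets equal to $\Theta_0$, the following are equivalent:*

1. $\mathcal M_N\cap\mathcal M_{N'}\ne\emptyset$;
2. *$N'$ is an inflation of $N$;*
3. $\mathcal M_N=\mathcal M_{N'}$.

*Proof.* Suppose that (1) holds, and fix parameters giving a common distribution. Proposition 5.3 provides standard copies with arbitrarily small errors. Distinct real vertices have positive distance, since the earlier one may choose no parent. So for small enough errors each $B_y$ is a single vertex $v_y$, and we can replace $\varphi(y)$ by it. There are only finitely many choices of these vertices and their owners. Hence one choice satisfies (C1) and (C2) with error zero.

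Let $R_C$ be the set of vertices that lie on the trace of $C$ with positive probability. By (C2), these sets are disjoint. Each $v_y$ belongs to the set of its owner. A parent of a vertex in $R_C$ either lies in $R_C$ or equals $v_y$ for some $y\in C$. Every vertex is an ancestor of a leaf, so the sets $R_C$ partition the vertices of $N'$.

Let $N'_C$ consist of the edges entering $R_C$. These pieces satisfy the first condition of Definition 2.3. Two vertices are joined by forest edges of a piece with positive probability exactly when they have a common ancestor in it. So (C1) gives the second condition. Each piece is connected, since all its vertices are ancestors within it of vertices of $C$. A non-leaf $v_y$ has an edge in each of three pieces, and its incoming edges lie in one piece, so it is not a reticulation. This proves (2).

Suppose that (2) holds. All edges entering a given vertex lie in one piece, so the pieces induce independent partitions of the cells. Two parents are never joined, and each is joined to the child with positive probability. The child $u$ has exactly one edge in the piece, and this edge may be absent from the forest. Thus every piece gives admissible cell weights, and $\mathcal M_{N'}\subseteq\mathcal M_N$.

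For the reverse inclusion, first set every $a_e=1$. The forest is then a spanning tree. There are $|W|-1$ cells, each with at most one joined pair, so each has exactly one. Hence $\sum_p w_p=1$ in every piece, for all mixing parameters. Given target weights, choose all $a_e<1$ so close to $1$ that this sum always exceeds the target sum.

In a piece with two parents, the ratio $w_p/(w_p+w_{p'})$ is continuous on the closed cube of mixing parameters. It equals $1$ at a corner that selects a path from $u$ to $p$ through a common ancestor, and likewise it equals $0$ at another corner. So it takes the target value in the open cube. Finally, all weights of a piece are proportional to the parameter of its edge at $u$. Decreasing this parameter gives the target sum. This proves (3), which implies (1). ∎

**Corollary 5.6.** *Under JC on $\Theta_0$, a network that shares a distribution with a graft network $N$ either has semi-directed network $N$ or has more reticulations than $N$. In particular, graft networks are fully identifiable.*

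*Proof.* The number of reticulations of a network equals its cycle rank. For an inflation, this is the cycle rank of $N$ plus the sum of the cycle ranks of the pieces. If every piece is a tree, then after suppressing the root each piece is an edge or a three-pointed star. In a star, the parents have no common ancestor, so the centre is a reticulation whose incoming edges lie on their two sides. The semi-directed network is therefore $N$. For two graft networks, apply this in both directions. ∎

### 5.4. Maximum Likelihood

**Corollary 5.7.** *Sample $k$ independent sites under JC from a graft network $N$ with $\theta\in\Theta_0$. Let $(N_k,\theta_k)$ be any network and parameters whose log-likelihood is at least that of $(N,\theta)$ minus $1$. This includes every maximizer of the log-likelihood over all networks, and every choice within $1$ of the supremum. Almost surely, the following hold for all large $k$.*

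1. *The conclusions of Theorem 5.4 hold for $(N_k,\theta_k)$, with error $Kk^{-\kappa/3}$.*
2. *The trees of weight greater than $1/\log k$ in $(N_k,\theta_k)$ are exactly the displayed trees of $N$.*
3. *If the displayed trees of the networks $N_k$ have uniformly bounded length, then the probability that a site of $N_k$ follows a tree not displayed by $N$ is $O(k^{-\kappa/3})$.*

*Proof.* Let $\hat p$ be the empirical distribution, $p=\psi_N(\theta)$, and $p_k=\psi_{N_k}(\theta_k)$. The hypothesis says that
$$\mathrm{KL}(\hat p\,\|\,p_k)\le\mathrm{KL}(\hat p\,\|\,p)+1/k.$$
All entries of $p$ are positive, so $\mathrm{KL}(\hat p\,\|\,p)=O(\|\hat p-p\|^2)$. By Hoeffding's inequality and the Borel–Cantelli lemma, this is almost surely $O(k^{-1}\log k)$. Pinsker's inequality gives $\|p_k-p\|\le k^{-1/3}$ for large $k$. Now apply Theorem 5.4. For (3), a length bound $L$ makes the probability of following a tree at most $e^{4L/3}$ times its weight. ∎

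## 6. Discussion

Under JC on $\Theta_0$, we have determined every network that can produce a distribution of a graft network. For trees, Theorem 5.5 recovers the tree-network distinguishability of [2]. For triangle-free level-1 networks, it removes the restriction on the competitor from the JC identifiability theorem of [2].

Theorem 5.4 can be read in two directions. If the graft network is the true history, then additional fitted reticulations cannot give lasting weight to false trees. If the graft network is the fitted history, then a sufficiently accurate fit constrains the true history, however complicated it is. The proof uses only that the competitor is a lineage system. It therefore also covers non-binary networks, pedigrees, and finite Wright–Fisher histories with arbitrary migration, under JC substitution. We use tree weights because a mixing parameter enters the model only through its products with edge parameters.

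The requirement in (G2) that the two edges be distinct cannot simply be dropped. Subdividing one edge twice creates a triangle, and the three triangle models on three leaves overlap without being equal [6]. However, some triangle-free tree-child networks are not graft networks, because every order of adding their leaves passes through a triangle. We do not know whether Theorems 5.4 and 5.5 hold for them.

Two further limitations remain. The exponent $\kappa$ given by our proof decreases exponentially with the number of taxa, so it does not give practical sample sizes. It would be interesting to know whether an absolute exponent is possible. Also, our arguments depend on the random forest description of JC, and we make no claim for the Kimura models or for rate variation across sites.

## Appendix A. Further Proofs

### A.1. Proof of Lemma 3.2

Take independent lineages from $1,2,3$. Call $i$ *good* if there is a set $A_i$ such that its lineage visits $A_i$ with probability $\lesssim t_i$, and is unlikely to meet either of the other lineages before doing so. We first show that one of $1,2$ is good.

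Write $t=t_3$ and $h(v)=q(v,3)$. By hypothesis, there is a small $\delta>0$ with
$$t^2q(1,2)-2t\,q(1,2,3)+h(1)h(2)\le\delta.$$

**Step 1: two non-negative terms.** Given vertices $v,y$, let $\pi$ range over pairs of initial lineage segments from $v$ and $y$ that end at their first common vertex. Let $g_\pi(w)$ be the probability of $w\sim v$, given that $\pi$ is in the forest. Define
$$Z(v,y,w,w')=\tfrac12\big(q(v,w)q(y,w')+q(v,w')q(y,w)\big)-\sum_\pi\Pr(\pi)\,g_\pi(w)g_\pi(w').$$
This is symmetric in $v,y$ and in $w,w'$, and it vanishes if $v=y$ or an argument is $\dagger$. If $w=v$, then Lemma 3.1 gives
$$2Z(v,y,v,w')=q(y,w')+q(v,y)q(v,w')-2q(v,y,w')\ge\Big(\sqrt{q(y,w')}-\sqrt{q(v,y)q(v,w')}\Big)^2.\tag{6}$$

Run independent lineages $\rho_1,\rho_2,\sigma,\sigma'$ from $1,2,3,3$. Stop at the first vertex common to two of them, ignoring meetings of $\sigma$ with $\sigma'$. As in (L2), the value of $Z$ at the four positions is a martingale until then. Let $Z_*$ be its stopped value, which is $0$ if there is no such meeting. Then $Z_*\ge0$ and $\mathbb EZ_*=Z(1,2,3,3)$.

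Write $g_\pi=g_\pi(3)$ for segments from $1$ and $2$. Since $\sum_\pi\Pr(\pi)=q(1,2)$ and $\sum_\pi\Pr(\pi)g_\pi=q(1,2,3)$, we obtain
$$\mathbb EZ_*+\sum_\pi\Pr(\pi)(g_\pi-t)^2\le\delta.\tag{7}$$

**Step 2: meetings with the third lineage.** Put $\eta=\delta^{1/40}$ and $A=\{v:h(v)\ge t-\eta\}$. By (L3), $\rho_i$ visits $A$ with probability at most $h(i)/(t-\eta)\approx t_i$. Let $\rho_i^\circ$ be its part before the first visit, and let $H(S)$ be the probability that $\sigma$ meets a set $S$. We claim that
$$\mathbb EH(\rho_i^\circ)<2\eta^2\quad\text{for some }i\in\{1,2\}.\tag{8}$$

Suppose not. Then, with probability at least $\eta^4$, both $H(\rho_1^\circ)$ and $H(\rho_2^\circ)$ are at least $\eta^2$. Put $\zeta=\eta^{11}$. Call a time $\tau$ *early* if the part of $\rho_1\cup\rho_2$ before $\tau$ has $H<\zeta$. On the event just described, at every early time the remaining part of each $\rho_i^\circ$ has $H\ge\eta^2/2$. In particular, $h(\rho_i(\tau))<t-\eta$.

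We discard two further events.

- For some $i$ and $\tau$, we have $h(\rho_i(\tau))<\eta^8$, although the rest of $\rho_i$ has $H\ge\eta^2/2$. Apply Markov's inequality at the first time that $h$ falls below $\eta^8$. The probability of this event is at most $4\eta^6$.
- At some time, the conditional expectation of $\mathbf 1_{\{\rho_1,\rho_2\text{ meet}\}}|g_\pi-t|$, given both lineages up to their current positions, exceeds $\zeta$. By (7) and Doob's inequality, this has probability at most $\sqrt\delta/\zeta=\eta^9$.

The remaining pairs $(\rho_1,\rho_2)$ have probability at least $\eta^4/2$. Fix one. Let $v,y$ be its two positions, in either order, at an early time before which the lineages have not met. The probability that $\sigma$ meets their past is less than $\zeta$, so
$$q(v,y,3)\ge t\,q(v,y)-2\zeta.\tag{9}$$
If $v=y$, this contradicts $h(v)<t-\eta$. Thus the lineages do not meet at early times, and (9) holds at all of them.

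Put $r=h(v)q(v,y)$. By (9) and Lemma 3.1,
$$r\le(1-\eta)\,t\,q(v,y)\le(1-\eta)\sqrt{r\,h(y)}+2\zeta.$$
Hence $\sqrt r\le(1-\eta)\sqrt{h(y)}+\sqrt{2\zeta}$. Since $h(y)\ge\eta^8$, inequality (6) gives
$$Z(v,y,v,3)\ge\tfrac12\big(\eta^5-\sqrt{2\zeta}\big)^2\ge\eta^{10}/4.$$

With probability at least $\zeta$, the lineage $\sigma$ first meets $\rho_1\cup\rho_2$ at an early time $\tau$, say at $v$. If $\sigma'$ has not met $\rho_1\cup\rho_2$ earlier, then $Z_*=Z(v,y,v,\sigma'(\tau))$. This last expression lies in $[0,1]$, and by (L2) its mean over $\sigma'$ is $Z(v,y,v,3)$. The excluded lineages $\sigma'$ have probability less than $\zeta$. Therefore
$$\mathbb EZ_*\ge\frac{\eta^4}{2}\cdot\zeta\cdot\Big(\frac{\eta^{10}}4-\zeta\Big)\ge\frac{\eta^{25}}{16}>\delta.$$
This contradicts (7), and proves (8). Say that it holds for $i=1$.

**Step 3: meetings with the second lineage.** Suppose that $\rho_2$ first meets $\rho_1$ at a vertex $M\in\rho_1^\circ$. Then
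$$g_\pi\le H(\pi)+h(M)<H(\pi)+t-\eta.$$
By (7), this forces $H(\pi)\ge\eta/2$, outside an event of probability at most $4\delta/\eta^2$. Whenever $\sigma$ meets $\pi$, the forest lineage of $3$ passes through $M\in\rho_1^\circ$. By (L1) and (8), the probability that $\rho_2$ meets $\rho_1^\circ$ is therefore at most $4\delta/\eta^2+4\eta$. So $1$ is good.

**Step 4: the set $B$.** By symmetry, every pair contains a good vertex, so at least two vertices are good. Renumber them as $1,2$, call them arriving, and let $1$ be the prescribed one.

Let $p_i$ be the probability that $\rho_i$ visits $A_i$, and let $U_i$ be its first vertex in $A_i$, conditioned on a visit. Add a virtual vertex $y_i$ whose parent is distributed as $U_i$. Goodness gives
$$t_1t_2\approx q(1,2)\approx p_1p_2\,q(y_1,y_2),\qquad p_i\lesssim t_i.$$
Hence $p_i\approx t_i$ and $d(y_1,y_2)\approx0$. For $j\ne i$, goodness also gives $q(i,j)\approx p_i\,q(y_i,j)$. It follows that $q(j,y_1)\approx t_j$ for all three $j$.

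We have $\mathbb E\,d(U_2,y_1)=d(y_1,y_2)$ and $\mathbb E\,d(U_1,y_1)\le2d(y_1,y_2)$. So the original vertices within some small distance of $y_1$ form a set $B_0$ that is likely to contain $U_1$ and $U_2$. Let the parent of $z$ be distributed as $U_1$ conditioned on lying in $B_0$. Then $q(v,z)\approx q(v,y_1)$ for every original vertex $v$. By (L3), statements (a) and (c) hold with $B_0$ in place of $B$.

For $i=1,2$, the lineage $\rho_i$ visits $B_0$ and meets the lineage of $z$ with probability $\approx t_i\approx q(i,z)$. So there is a small $\delta_1>0$ that bounds the probability that it meets the lineage of $z$ without ever visiting $B_0$.

Let $B$ be the set of original vertices whose lineage visits $B_0$ with probability at least $1-\sqrt{\delta_1}$. Then $B\supseteq B_0$, and (a) and (c) persist by (L3). If $\rho_i$ meets the lineage of $z$ before visiting $B$, it goes on to avoid $B_0$ with probability greater than $\sqrt{\delta_1}$. Such a meeting therefore has probability at most $\sqrt{\delta_1}$. Finally, $U_i$ is likely to lie in $B$, so the part of $\rho_i$ before $B$ is likely to be contained in its part before $A_i$. Goodness now gives (b). ∎

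### A.2. Proof of Lemma 3.3

Let $\delta>0$ be a small bound for $d(v,v')$, and put $\eta=\delta^{1/4}$. Take independent lineages $\rho,\rho'$ from $v,v'$. Let $\tau$ be the last time for which the event $E$, that they have no common vertex before $\tau$, has probability at least $\eta$. They then meet at or before $\tau$ with probability at least $1-\eta$. Their positions $S,S'$ at time $\tau$ satisfy
$$\mathbb E[\mathbf 1_E\,d(S,S')]=d(v,v')\le\delta.$$

Fix a vertex $w\ge\tau$, and put $f(y)=d(y,w)-d(v,w)$. By (L2), $f$ is a martingale along each lineage until time $\tau$. Independence gives $\mathbb E[f(S)f(S')]=0$. Given a first meeting at $M<\tau$, the conditional expectation of this product is $f(M)^2\ge0$. Hence $\mathbb E[\mathbf 1_Ef(S)f(S')]\le0$. Since $|f|\le1$ and $|f(S)-f(S')|\le d(S,S')$, we obtain
$$\mathbb E\big[\mathbf 1_E\,(d(S,w)-d(v,w))^2\big]\le\delta.$$

Now let $w$ be the position at time $\tau$ of a further independent lineage from $v'$. Let $E'$ be the event that this lineage does not meet $\rho$ before $\tau$. Conditioning on $\rho$ and using the Cauchy–Schwarz inequality gives $\Pr(E\cap E')\ge\eta^2$. Moreover,
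$$\mathbb E\Big[\mathbf 1_{E\cap E'}\big(d(S,w)+(d(S,w)-d(v,w))^2\big)\Big]\le2\delta.$$
So in some outcome the expression in parentheses is at most $2\sqrt\delta$. This gives a fixed vertex $w\ge\tau$ with $d(v,w)\approx0$.

Along both $\rho$ and $\rho'$, the distance to $w$ is a non-negative martingale with small mean until time $\tau$. By Doob's inequality, it is likely to remain small up to that time, and by then the lineages are likely to have met. ∎
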